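# Uniqueness of the equilibrium portfolio without risk-free assets among locally bounded feedback laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean–variance and minimum-variance portfolio selection as an intrapersonal game. The market has constant coefficients, all assets may be risky, and no nonzero zero-cost portfolio is riskless. The known equilibrium was found by postulating a control that is affine in wealth. We prove that, up to null sets, it is the only equilibrium among all locally bounded Borel feedback laws with a well-posed wealth equation and square-integrable holdings. No continuity, growth or nondegeneracy is required of the law, and the local bound may explode at any rate that is square integrable in time. This rate is optimal for the mean–variance criterion when the mean returns are not all equal and some fully invested portfolio is riskless. In that case we construct a continuum of explicit non-affine equilibria that explode like $(T-t)^{-1/2}$.

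**Key words:** mean–variance portfolio selection, time inconsistency, equilibrium control, uniqueness, coupling, improvement of flatness.

## 1 Introduction

Markowitz (1952) proposed to choose a portfolio by weighing the mean of final wealth against its variance. Over several periods this criterion is time inconsistent: the best plan today need not remain best tomorrow. One response is to commit to the initial plan, as in Li and Ng (2000) and Zhou and Li (2000). Another, which goes back to Strotz (1955), is to seek an equilibrium among the investor's successive selves. Ekeland and Lazrak (2006) and Björk and Murgoci (2010) formulated this idea in continuous time. Basak and Chabakauri (2010) found the time-consistent mean–variance portfolio in a market with a bank account.

Lam, Xu and Yin (2016, 2019) removed the bank account. In the 2016 paper they insert the Ansatz $u(t,x)=k_1(t)x+k_2(t)$ into the extended Hamilton–Jacobi–Bellman (HJB) system for two stocks. They then show that the resulting equations for $k_1$ and $k_2$ have exactly one solution. Pun (2018) obtained the affine equilibrium for any number of risky assets. Uniqueness of $(k_1,k_2)$ leaves open whether the game has other equilibria. The question matters because different equilibria can have different values.

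Several uniqueness results are known in related settings. Czichowsky (2013), Hu, Jin and Zhou (2017) and T. Wang (2018) treat open-loop notions of equilibrium with a bank account. Huang, Li and Wang (2017) treat linear feedback laws. Lü, Ma and Wang (2026) prove uniqueness among Hölder continuous feedback laws when the control enters the diffusion. They assume bounded data, a compact control set, uniform ellipticity and a cost without a variance term, and none of these holds here. He and Zhou (2021, Section 2.4) point out that the usual characterization of equilibria presupposes smooth moment functions, so it says nothing about laws that lack them.

In this paper we remove the Ansatz, for any number of assets with constant coefficients satisfying condition (A) below. Theorem 1 shows that an admissible equilibrium coincides with the affine one along its paths if and only if its mean and value functions are continuous. They are continuous whenever the law is locally dominated by a square-integrable function of time. The theorem covers both criteria of Lam, Xu and Yin. Theorem 2 shows that the domination condition is sharp for the mean–variance criterion when the mean returns differ and the risk can be hedged away.

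Three difficulties arise. Without a risk-free asset the investor cannot stop bearing risk, so there is no immediate lower bound on the equilibrium value. We obtain one from a growth estimate in the spirit of Widder (1944). Next, the unknown wealth equation may be degenerate. We use a gradient estimate that needs no ellipticity, based on the path exchange of Karlin and McGregor (1959); see also Hobson (1998). Finally, the extended HJB system must be derived and cannot be assumed. For this we adapt the improvement of flatness of Savin (2007) and Y. Wang (2013) to a coupled probabilistic setting.

Section 2 formulates the game, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Formulation of the game

Let $W$ be a $d$-dimensional Brownian motion under $\mathbb P$. There are $n\ge2$ assets, with prices
$$dS_i=S_i(\alpha_i\,dt+\sigma_i\cdot dW),\qquad \alpha_i\in\mathbb R,\quad\sigma_i\in\mathbb R^d .$$
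We assume throughout:

**(A)** The vectors $\sigma_1-\sigma_n,\dots,\sigma_{n-1}-\sigma_n$ are linearly independent.

For $n=2$ this is the hypothesis $\sigma_1\ne\sigma_2$ of Lam, Xu and Yin (2016).

A control law is a Borel map $u:[0,T]\times\mathbb R\to\mathbb R^n$ of dollar holdings with $\sum_iu_i(t,x)=x$. Wealth follows
$$dX_s=\sum_iu_i(s,X_s)(\alpha_i\,ds+\sigma_i\cdot dW_s),\qquad X_t=x.\tag{2.1}$$

**Definition 1** (Admissible law). A law is admissible if, from every $(t,x)$, equation (2.1) has a pathwise unique strong solution $X^{t,x}$ on $[t,T]$ and $\mathrm E\int_t^T|u(s,X^{t,x}_s)|^2ds<\infty$.

These solutions are unique in law, depend measurably on $(t,x)$ and are strong Markov (Kallenberg, 2002, Chapter 21). For $\gamma>0$ and $\mu\in\{0,1\}$ the reward is
$$J(t,x,u)=\mu\,\mathrm E X^{t,x}_T-\frac\gamma2\operatorname{Var}X^{t,x}_T .$$
Thus $\mu=1$ gives the mean–variance model and $\mu=0$ the variance model. We put $J=-\infty$ if final wealth is not square integrable.

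**Definition 2** (Equilibrium). An admissible law $u$ is an equilibrium if the following holds for every $(t,x)\in[0,T)\times\mathbb R$ and every admissible law $u'$ that is bounded near $(t,x)$. If $u_\varepsilon$ equals $u'$ on $[t,t+\varepsilon)$ and $u$ afterwards, then
$$\liminf_{\varepsilon\downarrow0}\frac{J(t,x,u)-J(t,x,u_\varepsilon)}{\varepsilon}\ge0 .$$

For an admissible law write $g(t,x)=\mathrm EX_T^{t,x}$ and $V(t,x)=J(t,x,u)$. The process $g(s,X_s)$ is a martingale. By the law of total variance, every stopping time $\eta$ with values in $[t,T]$ satisfies
$$V(t,x)=\mathrm EV(\eta,X_\eta)-\frac\gamma2\operatorname{Var}g(\eta,X_\eta).\tag{2.2}$$
If $\eta=t+\varepsilon$ and $X$ is replaced by the wealth under $u'$, the right side is $J(t,x,u_\varepsilon)$ whenever the expectations converge.

We now simplify (2.1). Let $\mathcal S$ be the span of the vectors in (A). The map $z\mapsto\sum z_i\sigma_i$ is a bijection from zero-cost portfolios onto $\mathcal S$. Hence there is a unique $\theta\in\mathcal S$ with $\sum z_i\alpha_i=\theta\cdot\sum z_i\sigma_i$ for all zero-cost $z$. It vanishes exactly when all $\alpha_i$ are equal. Let $\zeta$ be the zero-cost portfolio with volatility vector $\theta$.

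There is also a unique $\pi$ with $\sum\pi_i=1$ for which $\sigma_0=\sum\pi_i\sigma_i$ is orthogonal to $\mathcal S$. Put $\nu=|\sigma_0|$ and $r=\sum\pi_i\alpha_i$. Then $\nu>0$ exactly when every fully invested portfolio is risky.

Measuring wealth and holdings in units of $e^{-r(T-t)}$, we may and do assume $r=0$. Write $u=x\pi+z$ and identify $u$ with the $\mathcal S$-valued law $v=\sum z_i\sigma_i$. Then
$$dX=\theta\cdot v\,ds+(v+X\sigma_0)\cdot dW .\tag{2.3}$$
We use the notation
$$a=|v|^2+\nu^2x^2,\qquad \mathcal A^v=\partial_t+\theta\cdot v\,\partial_x+\tfrac12a\,\partial_x^2,\qquad\rho(x)=\sqrt{\mu+\nu^2x^2}.$$

## 3 Portfolio selection

### 3.1 The affine equilibrium revisited

Let $y$ solve
$$y'=y\{\nu^2+|\theta|^2(1-y)^2\},\qquad y(T)=1 .$$
Going backwards in time, $y$ stays in $(0,1]$, so it exists on $[0,T]$. If $\nu=0$, then $y\equiv1$. Put
$$A(t)=e^{-|\theta|^2\int_t^T(1-y)\,ds},\qquad K^*=\frac{\gamma A^2}{y},\qquad b(t)=\frac{|\theta|^2}{\gamma}\int_t^Ty\,ds .$$

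**Proposition 1.** *Under (A), the law*
$$v^*(t,x)=\Big\{\frac{\mu\,y(t)}{\gamma A(t)}-(1-y(t))x\Big\}\theta$$
*is an equilibrium. Its mean and value functions are*
$$g^*=Ax+\mu b,\qquad V^*=-\tfrac12K^*(1-y)x^2+\mu Ax+\tfrac12\mu b .$$

*Proof.* See Appendix A. ∎

In the original units the holdings are
$$u^*(t,x)=x\pi+\Big\{\frac{\mu e^{-r(T-t)}y(t)}{\gamma A(t)}-(1-y(t))x\Big\}\zeta .$$
This is the equilibrium of Lam, Xu and Yin (2016) and Pun (2018), and we claim no novelty for it. We include a proof because two of its formulas are needed later.

### 3.2 Uniqueness under the variance and mean–variance criteria

**Theorem 1.** *Assume (A), let $\mu\in\{0,1\}$, and let $u$ be an equilibrium. The following statements are equivalent.*

*(a) The functions $g$ and $V$ are continuous on $[0,T]\times\mathbb R$.*

*(b) From every initial point, $u(s,X_s)=u^*(s,X_s)$ for almost every $s$, almost surely.*

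*They imply $g=g^*$, $V=V^*$ and $u=u^*$ Lebesgue almost everywhere. They hold whenever $u$ satisfies:*

**(L)** *For each $R$ there is $M_R\in L^2(0,T)$ such that $|u(t,x)|\le M_R(t)$ for $|x|\le R$.*

*In particular, $u^*$ is the only locally bounded equilibrium, up to null sets.*

*Proof.* See Appendices B and C. ∎

We add two comments.

- The horizon and the risk aversion are arbitrary. A competing law may be discontinuous, may vanish on any set, and may grow in wealth at any rate compatible with Definition 1.
- The proof tests $u$ only against globally Lipschitz deviations, while Proposition 1 holds against all admissible deviations. Both results therefore remain true for any class of deviations between these two.

### 3.3 Non-affine equilibria when the risk can be hedged away

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix $x_0\in[0,2/\gamma)$ and put $x_k=x_0+2k/\gamma$ for $k\in\mathbb Z$. For $t<T$ and $x_k<x<x_{k+1}$, define
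$$z(x)=\Phi^{-1}\Big(\frac\gamma2(x-x_k)\Big),\qquad v^{[x_0]}(t,x)=\frac{2\varphi(z(x))}{\gamma\sqrt{T-t}}\,\frac{\theta}{|\theta|}.\tag{3.1}$$
Set $v^{[x_0]}=0$ at the points $x_k$ and at $t=T$.

**Theorem 2.** *Assume (A), $\mu=1$, $\nu=0$ and $\theta\neq0$. Each law (3.1) is an equilibrium in the sense of Definition 2. For $t<T$ its value is $x_k$ at $x=x_k$, and*
$$V(t,x)=x_k+\frac2\gamma\,\Phi\big(z(x)+|\theta|\sqrt{T-t}\big)^2,\qquad x_k<x<x_{k+1}.$$
*Consequently, for $\beta\ge0$, the equilibrium is unique up to null sets among admissible laws with $|u|\le C(1+|x|)(T-t)^{-\beta}$ for some $C$ if and only if $\beta<1/2$.*

*Proof.* See Appendix D. ∎

Within one cell, (3.1) is the digital-option hedge that maximizes the probability of reaching $x_{k+1}$ (Kulldorff, 1993; Browne, 1999). The cell width $2/\gamma$ allows these hedges to be joined into a mean–variance equilibrium.

Consider two stocks with $\alpha_1\ne\alpha_2$.

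**One Brownian motion.** If $d=1$ and $\sigma_1\ne\sigma_2$, then $\nu=0$ even when both stocks are risky. Both theorems apply. Thus the hypotheses of Lam, Xu and Yin (2016) alone do not give uniqueness among admissible laws.

**Two Brownian motions.** If $\sigma_1$ and $\sigma_2$ are linearly independent, then $\nu>0$. By Theorem 1, their rules $k(t)x$ and $k_1(t)x+k_2(t)$ are the only equilibria satisfying (L) for the respective criteria, up to null sets.

## 4 Conclusion

With constant coefficients and under (A), the affine form of the time-consistent portfolio follows from admissibility, the equilibrium condition and the local bound (L). The time exponent in (L) is optimal for the mean–variance criterion when $\nu=0$ and $\theta\ne0$. We have not determined whether (L) can be dropped when $\nu>0$. The construction of Theorem 2 does not extend to that case, because wealth cannot be held at the nonzero lattice points.

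## Appendix A

Below, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb P)$.

**Proof of Proposition 1.** The definitions give
$$K^*=\gamma A^2-V^*_{xx},\qquad K^*v^*=V_x^*\,\theta,\qquad\{K^*(1-y)\}'=K^*\{|\theta|^2(1-y)^2-\nu^2\}.$$
Hence, for $v\in\mathcal S$ and $f=v-v^*$,
$$\mathcal A^vg^*=A\,\theta\cdot f,\qquad\mathcal A^vV^*=\frac\gamma2A^2a-\frac12K^*|f|^2.\tag{A.1}$$

Take any square-integrable control on $[t,t+\varepsilon]$, started from $x$, and put $D=\mathrm E\int|f|^2ds$. By Itô's formula,
$$g^*(t+\varepsilon,X_{t+\varepsilon})=g^*(t,x)+M+R,$$
where $R=\int A\theta\cdot f\,ds$ and $M$ is a martingale increment with $\mathrm EM^2=\mathrm E\int A^2a\,ds$. Therefore
$$\begin{aligned}\mathcal G&:=\mathrm EV^*(t+\varepsilon,X_{t+\varepsilon})-\frac\gamma2\operatorname{Var}g^*(t+\varepsilon,X_{t+\varepsilon})-V^*(t,x)\\&=-\frac12\mathrm E\int K^*|f|^2ds-\gamma\,\mathrm E[MR]-\frac\gamma2\operatorname{Var}R .\end{aligned}\tag{A.2}$$
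Taking $f=0$ and $t+\varepsilon=T$ identifies $g^*$ and $V^*$ as the mean and value functions of $v^*$.

In general $\mathrm ER^2\le C\varepsilon D$. Since $|v^*|\le C\rho$ and $\rho$ is Lipschitz, Gronwall's inequality gives $\mathrm EM^2\le C(\varepsilon\rho(x)^2+D)$. For all sufficiently small $\varepsilon$, uniformly in $(t,x)$ and the control, Young's inequality then gives
$$\mathcal G\le-cD+C\varepsilon^2\rho(x)^2 .\tag{A.3}$$
By the remark after (2.2), $\mathcal G$ is the gain from deviating from $v^*$. This proves the equilibrium property. ∎

## Appendix B

This appendix concerns an arbitrary admissible law. Let $\mathbb Q$ be the measure under which $W^{\mathbb Q}_s=W_s+\theta s$ is a Brownian motion. Since $\theta\cdot\sigma_0=0$ and $\sup_s|X_s|\in L^2(\mathbb P)$, wealth is a $\mathbb Q$-martingale. Put
$$L_{t,s}=\exp\{\theta\cdot(W^{\mathbb Q}_s-W^{\mathbb Q}_t)-\tfrac12|\theta|^2(s-t)\},\qquad\Sigma(t,x)=\mathrm E(X_T^{t,x}-x)^2 .$$
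A functional $F$ of $X^{t,x}$ up to time $s$ satisfies $\mathrm EF=\mathrm E^{\mathbb Q}[L_{t,s}F]$.

**Lemma 1.**

*(i) If $x<x'$, then $X^{t,x}\le X^{t,x'}$ and $g(t,x)<g(t,x')$. Moreover,*
$$\Sigma\le C\mu+C(\mu x-V)^+.\tag{B.1}$$

*(ii) $\Sigma$ is bounded on compact subsets of $[0,T]\times\mathbb R$. If $\nu>0$ and $s_0>0$, then $\Sigma(s,x)\le C\exp\{C\log^2(2+|x|)\}$ for $s\ge s_0$.*

*(iii) Under (L), $g$ and $V$ are continuous.*

*Proof.* (i) By pathwise uniqueness, two solutions that meet stay together. This gives the order. Strict monotonicity of $g$ follows from $\mathrm E^{\mathbb Q}(X_T^{t,x'}-X_T^{t,x})=x'-x$.

Let $S=\operatorname{Var}X_T$. Since $x-g=\operatorname{Cov}(X_T,d\mathbb Q/d\mathbb P)$, we have $|g-x|\le C\sqrt S$. Thus $\Sigma\le CS$ and $\frac\gamma2S\le\mu x-V+C\mu\sqrt S$. These give (B.1).

(ii) Let $\phi\ge0$ be nondecreasing and let $z\ge0$. The Markov property, part (i) and Hölder's inequality give
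$$\mathrm E\phi(X_T^{s,z})\,\mathbb P(X_s^{0,x}>z)\le\mathrm E\phi(X_T^{0,x}),\qquad\mathrm E^{\mathbb Q}(X^{0,x}_s-z)^+\le C_x\,\mathbb P(X_s^{0,x}>z)^{1/4}.\tag{B.2}$$
For $x=z+1$, the left side of the second inequality is at least $1$. Take $\phi(\cdot)=((\cdot^+)^2-N)^+$ and let $N\to\infty$. Together with the mirror argument and part (i), this shows that
$$\{(X_T^{s,z})^2:\ 0\le s\le T,\ |z|\le R\}\quad\text{is uniformly integrable for each }R.\tag{B.3}$$
In particular, $\Sigma$ is locally bounded.

Now let $\nu>0$ and $G_s=\exp(\sigma_0\cdot W^{\mathbb Q}_s-\nu^2s/2)$. Then
$$X_s^{0,1}=G_s\Big(1+\int_0^sG^{-1}v\cdot dW^{\mathbb Q}\Big).$$
The integral involves only the $\mathcal S$-component of $W^{\mathbb Q}$, which is independent of $G$. By Hölder's inequality, the square root of its quadratic variation is $\mathbb Q$-integrable. It is thus a $\mathbb Q$-martingale in the filtration enlarged by the path of $G$, and $\mathrm E^{\mathbb Q}[X_s^{0,1}\mid G]=G_s$. Jensen's inequality gives
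$$\mathrm E^{\mathbb Q}(X_s^{0,1}-z)^+\ge\mathrm E^{\mathbb Q}(G_s-z)^+\ge e^{-C\log^2z}\qquad(z\ge2,\ s\ge s_0).$$
Now (B.2) bounds $\mathrm E\{(X_T^{s,z})^+\}^2$ as required. The negative part is bounded by its value at $z=2$. The case $z\le-2$ is symmetric.

(iii) Let $\phi$ be bounded and Lipschitz, and put $F(t,x)=\mathrm E\phi(X_T^{t,x})$. For $x<x'$, the Cauchy–Schwarz inequality gives
$$|F(t,x')-F(t,x)|\le C\,\mathrm E[1\wedge(X_T^{t,x'}-X_T^{t,x})]\le C\sqrt{x'-x}.$$
Under (L), stopping at the exit from $[x-1,x+1]$ shows that $X_s^{t,x}\to x$ in probability as $s-t\to0$, uniformly on compact sets. Since $F(t,x)=\mathrm EF(s,X_s^{t,x})$, the function $F$ is continuous. By (B.3), the first two moments of $X_T^{t,x}$ are locally uniform limits of such functions. ∎

**Lemma 2.** *Let $U^x$, $x\in[x_-,x_+]$, be random variables with $\mathrm E^{\mathbb Q}U^x=x$ and $U^x\le U^{x'}$ for $x<x'$. Put $F(x)=\mathrm E^{\mathbb Q}[NU^x]$ for a random variable $N$. If $F$ and the right side below are finite, then $F$ is absolutely continuous and*
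$$\int_{x_-}^{x_+}F'(x)^2dx\le\mathrm E^{\mathbb Q}[N^2(U^{x_+}-U^{x_-})].$$

*Proof.* By the Cauchy–Schwarz inequality,
$$\frac{\{F(x')-F(x)\}^2}{x'-x}\le\mathrm E^{\mathbb Q}[N^2(U^{x'}-U^x)].$$
Sum over an arbitrary partition and apply Riesz's characterization of $H^1$. ∎

The next lemma takes the place of ellipticity.

**Lemma 3.** *Suppose $g$ is continuous. Let $t<t_1\le T$ and $g_-<g(t,x)<g(t,x')<g_+$. Stop wealth when $g(s,X_s)\in\{g_-,g_+\}$ or $s=t_1$. Let $\mathsf e$ and $\mathsf e'$ be the space–time stopping points from $(t,x)$ and $(t,x')$, and put*
$$\delta=g(t,x')-g(t,x),\qquad M=\mathrm E|g(\mathsf e)-g(t,x)| .$$
*If $M>0$, every Borel function $F$ with $|F|\le1$ satisfies $|\mathrm EF(\mathsf e')-\mathrm EF(\mathsf e)|\le8\delta/M$.*

*Proof.* Order the possible stopping points as follows. First comes the side $g=g_-$, by increasing time. Next comes the side $s=t_1$, by increasing wealth. Last comes the side $g=g_+$, by decreasing time. The function $g$ is nondecreasing in this order.

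Run the two processes independently. Let $\mathcal N$ be the event that they have not met by the time the first one stops. On $\mathcal N$ we have $\mathsf e<\mathsf e'$. Off $\mathcal N$, exchange the paths after their first meeting. This preserves their joint law, by uniqueness in law, and it exchanges $\mathsf e$ and $\mathsf e'$. Thus, for bounded antisymmetric $\Theta$,
$$\mathrm E\Theta(\mathsf e,\mathsf e')=\mathrm E[\Theta(\mathsf e,\mathsf e');\mathcal N].\tag{B.4}$$

Let $\Lambda,\Lambda'$ be the laws of $\mathsf e,\mathsf e'$. Taking $\Theta=F(\mathsf e')-F(\mathsf e)$ shows that it suffices to prove $\mathbb P(\mathcal N)\le4\delta/M$. It also shows that $\Lambda'$ stochastically dominates $\Lambda$.

Let $\psi_\pm=(g-g(t,x))^\pm$. The martingale property gives $\Lambda(\psi_\pm)=M/2$ and $\Lambda'(g)-\Lambda(g)=\delta$. Since $g+\psi_-$ and $g-\psi_+$ are nondecreasing,
$$\Lambda'(\psi_-)\ge M/2-\delta,\qquad\Lambda'(\psi_+)\le M/2+\delta .$$

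Let $I$ be an initial segment of the order. Either $\psi_-$ vanishes off $I$, or $\psi_+$ vanishes on $I$. Use (B.4) with, respectively,
$$\Theta=\psi_-(\mathsf e)1_I(\mathsf e')-\psi_-(\mathsf e')1_I(\mathsf e),\qquad\Theta=\psi_+(\mathsf e')1_{I^c}(\mathsf e)-\psi_+(\mathsf e)1_{I^c}(\mathsf e').$$
The chosen function is nonnegative when $\mathsf e<\mathsf e'$. We obtain, respectively,
$$\Lambda(\psi_-)\Lambda'(I)\ge\Lambda'(\psi_-)\Lambda(I),\qquad\Lambda'(\psi_+)\Lambda(I^c)\ge\Lambda(\psi_+)\Lambda'(I^c).$$
In both cases $\Lambda(I)-\Lambda'(I)\le2\delta/M$.

Finally, (B.4) gives
$$\mathbb P(\mathcal N)=\mathbb P(\mathsf e<\mathsf e')-\mathbb P(\mathsf e>\mathsf e')=\int\{1-\Lambda'(\cdot<\mathsf z)-\Lambda'(\cdot\le\mathsf z)\}\,\Lambda(d\mathsf z).$$
The integral vanishes when $\Lambda'$ is replaced by $\Lambda$. Hence it is at most $4\delta/M$. ∎

## Appendix C

**Proof of Theorem 1.** Statement (b) implies that wealth solves the affine equation, so $g=g^*$, $V=V^*$ and (a) holds. It also implies $u=u^*$ almost everywhere, by Fubini's theorem, because the flow of the affine equation consists of increasing affine maps. Condition (L) implies (a) by Lemma 1. We now assume (a) and prove (b).

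Put $w=V-V^*$ and $q=g-g^*$. It suffices to show that $w=q=0$. Indeed, $g^*(s,X_s)$ is then a martingale, so $R=0$ in (A.2). That identity on $[t,T]$ then gives $D=0$.

### C.1 Reductions and test laws

If $\theta=0$, wealth is a martingale and the two criteria differ by $x$. We may then take $\mu=0$.

If $\nu=0$, the deviation $v'=0$ shows that the upper right derivative of the continuous function $V(\cdot,x)$ is nonpositive. Hence $V\ge\mu x$, and (B.1) gives $\Sigma\le C\mu$. This settles the case $\mu=\nu=0$.

Two cases remain.

- If $\mu=1$ and $\theta\ne0$, put $\mathcal O=\mathbb R$.
- If $\mu=0$ and $\nu>0$, let $\mathcal O$ be either open half-line with endpoint $0$.

Let $\xi:\mathcal O\to\mathbb R$ be a primitive of $1/\rho$. It is a bijection, and $|d\log\rho/d\xi|\le\nu$.

Fix $T_1\in(0,T]$ such that $w(T_1,\cdot)=q(T_1,\cdot)=0$ on $\mathbb R$, as holds for $T_1=T$. We shall prove that $w=q=0$ on $[T_1-\tau_1,T_1]\times\mathcal O$ for some $\tau_1>0$. Continuity and backward continuation then finish the proof. From now on, constants may depend on the equilibrium and on $T_1$, but not on the point or scale considered.

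The *test laws* are $v^e=v^*+e\rho$, where $e\in\mathcal S$ and $|e|\le e_0$. Write $X^e$ for their wealth and $a^e$ for their squared volatility, with a star when $e=0$. For small $e_0$ we have $c\rho^2\le a^e\le C\rho^2$. When $\mu=1$, this uses $v^*(t,0)\neq0$.

The diffusion $\Xi=\xi(X^e)$ is uniformly elliptic. Its coefficients are smooth and bounded, with bounded derivatives. It therefore has a continuous transition density (Friedman, 1964, Chapter 1), and
$$\frac{\mathbb P(\Xi_s\in d\xi)}{d\xi}\le\frac{Ce^{-c(\xi-\Xi_t)^2/(s-t)}}{\sqrt{s-t}},\qquad\mathbb P\Big(\sup_{[t,s]}|\Xi-\Xi_t|\ge R\Big)\le Ce^{-cR^2/(s-t)}.\tag{C.1}$$

For $F\in H^1_{\rm loc}(\mathcal O)$ we also have
$$\operatorname{Var}F(X^e_{t+\varepsilon})\le(1+C\sqrt\varepsilon)\,\varepsilon\,\mathrm E[(a^eF'^2)(t+\varepsilon,X^e_{t+\varepsilon})].\tag{C.2}$$
To see this, put $\tilde F=F\circ\xi^{-1}$. Let $\varsigma_s$ be the volatility vector of $\Xi$, and let $\mathcal J_s$ be the derivative of its flow from $s$ to $t+\varepsilon$. For smooth bounded $\tilde F$, the Clark–Ocone integrand is $\mathrm E_s[\tilde F'(\Xi_{t+\varepsilon})\mathcal J_s]\varsigma_s$. Apply the conditional Cauchy–Schwarz inequality and the bound
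$$\mathrm E_s\big[\mathcal J_s^2|\varsigma_s|^2/|\varsigma_{t+\varepsilon}|^2\big]\le1+C\sqrt\varepsilon .$$
Truncation and mollification give the general case.

For $s\le T_1$,
$$g(s,x)=g^*(T_1,x)+A(T_1)\,\mathrm E^{\mathbb Q}[(L_{s,T_1}-1)X_T^{s,x}].$$
Also $\|(L_{s,T_1}-1)^2\,d\mathbb Q/d\mathbb P\|_2\le C(T_1-s)$. Lemma 2 therefore gives
$$\int_{x_-}^{x_+}q_x(s,x)^2dx\le C(T_1-s)\Big\{x_+-x_-+\sqrt{\Sigma(s,x_-)}+\sqrt{\Sigma(s,x_+)}\Big\}.\tag{C.3}$$

Combine this, for $T_1=T$, with Lemma 1(ii), or with $\Sigma\le C$ if $\nu=0$. For every $s_0>0$ we obtain constants $C,\kappa_0$ such that, for $s\ge s_0$,
$$\frac{\Sigma}{\rho^2}+|V|+|V^*|+g^2+\int_{\xi-1}^{\xi+1}\rho^2g_x^2\,d\xi'\le Ce^{\kappa_0\xi^2}.\tag{C.4}$$

### C.2 The equilibrium condition in integrated form

**Lemma 4.** *Let $t>0$ and $x\in\mathcal O$. Let $\eta\le T$ be a stopping time up to which $X^e$ stays in a compact subset of $\mathcal O$. Then*
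$$V(t,x)\ge\mathrm E\Big[V(\eta,X^e_\eta)-\frac\gamma2\int_t^\eta(a^eg_x^2)(s,X^e_s)\,ds\Big].$$

*Proof.* Choose $R$ so that the compact set lies in $\{|\xi|<R\}$. Let $\beta>0$, and put
$$k=\frac\gamma2a^eg_x^2\,1_{\{|\xi|\le R\}}+\beta,\qquad\Psi(t,x)=\mathrm E\int_t^Tk(s,X^e_s)\,ds,\qquad U=V+(1+\beta)\Psi .$$
By (C.1) and (C.3), $\Psi$ is bounded and continuous. We claim that, for $0<t<T$ and $|\xi(x)|<R$,
$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\{\mathrm EU(t+\varepsilon,X^e_{t+\varepsilon})-U(t,x)\}\le0.\tag{C.5}$$

Put
$$I(\varepsilon)=\int_t^{t+\varepsilon}\mathrm Ek(s,X_s^e)\,ds=\Psi(t,x)-\mathrm E\Psi(t+\varepsilon,X^e_{t+\varepsilon}).$$
Apply Definition 2 to the deviation $v^e$, and use (C.2) for $g(t+\varepsilon,\cdot)$. By (C.1) and (C.4), all expectations converge for small $\varepsilon$, and the region $|\xi|>R$ contributes $o(\varepsilon)$. Thus, for almost every small $\varepsilon$,
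$$\mathrm EV(t+\varepsilon,X^e_{t+\varepsilon})-V(t,x)\le(1+o(1))\,\varepsilon I'(\varepsilon).$$
If (C.5) failed, the left side would be at least $(1+\beta)I(\varepsilon)$ for all small $\varepsilon$. Then $\varepsilon I'\ge(1+\beta/2)I$ near zero, so $I(\varepsilon)=O(\varepsilon^{1+\beta/2})$. This contradicts $I(\varepsilon)\ge\beta\varepsilon$.

By (C.5) and the same tail bounds, a smooth function $\phi$ that touches $U$ locally from below satisfies $\mathcal A^{v^e}\phi\le0$ at the contact point. So $U$ is a continuous viscosity supersolution of a smooth, uniformly parabolic linear equation. Comparison with the classical Dirichlet solutions on rectangles shows that $U(s,X^e_s)$ is a supermartingale until $|\xi|$ reaches $R$. Stop at $\eta$ and let $\beta\downarrow0$. ∎

### C.3 A priori bounds

**Lemma 5.** *For all sufficiently small $\tau=T_1-t$ and all $x\in\mathcal O$,*
$$|w(t,x)|\le C\tau^{5/4}\rho(x)^2,\qquad|q(t,x)|\le C\tau\rho(x).$$

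*Proof.* Take $\kappa_0$ from (C.4) with $s_0=T_1/2$. Let $\tau_0\le\min(1,T_1/2)$ be small relative to $1/\kappa_0$. For $R\ge0$, define
$$\mathcal M(R)=1+\sup\Big\{\frac{\Sigma(s,x)}{\rho(x)^2}:\ T_1-\tau_0\le s\le T_1,\ |\xi(x)|\le R\Big\},$$
$$\Gamma(R)=\sum_{i\ge0}e^{-ci^2/\tau_0}\sqrt{\mathcal M(R+i+1)},$$
where $c$ is small and independent of $\tau_0$.

Let $\tau\le\tau_0$. Cut $\mathcal O$ into intervals of unit $\xi$-length, starting at $x$. On each interval apply (C.1) and (C.3). This gives
$$\mathrm E[(a^*q_x^2)(s,X_s^*)]\le C\tau(s-t)^{-1/2}\rho(x)^2\,\Gamma(|\xi(x)|),\qquad t<s\le T_1.$$
We also have $\mathrm E\int_t^{T_1}a^*ds\le C\tau\rho(x)^2$.

Apply Lemma 4 with $e=0$, stopping at $T_1$ or when $|\xi|=R$. Subtract the corresponding identity for $V^*$, which follows from (A.1). The boundary term tends to zero as $R\to\infty$, by (C.1), (C.4) and the choice of $\tau_0$. The Cauchy–Schwarz inequality then gives
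$$w(t,x)\ge-\frac\gamma2\mathrm E\int_t^{T_1}a^*(2Aq_x+q_x^2)\,ds\ge-C\tau^{5/4}\rho(x)^2\,\Gamma(|\xi(x)|).\tag{C.6}$$

Since $|\mu x-V^*|\le C\rho^2$, inequality (B.1) yields $\mathcal M\le C\Gamma$. Put $N_\kappa=\sup_Re^{-\kappa R^2}\mathcal M(R)$, so that $N_{\kappa_0}<\infty$. From $(R+i+1)^2\le\frac32R^2+3(i+1)^2$ we obtain
$$N_{3\kappa/4}\le C\sqrt{N_\kappa}\qquad(0<\kappa\le\kappa_0),$$
with $C$ independent of $\kappa$. Iteration shows that $N_\kappa$ stays bounded as $\kappa\downarrow0$. Thus $\mathcal M$ and $\Gamma$ are bounded, and (C.6) is the required lower bound for $w$.

Finally, apply (2.2) and (A.3) to the equilibrium itself on $[t,T_1]$. This gives $w\le-cD+C\tau^2\rho^2$, which is the upper bound. Combined with the lower bound, it also gives $D\le C\tau^{5/4}\rho^2$. By (A.1), $|q|\le C\sqrt{\tau D}\le C\tau\rho$. ∎

### C.4 Improvement of flatness

Fix $(t_0,x_0)\in(0,T)\times\mathcal O$ and put $\rho_0=\rho(x_0)$. For small $\lambda$ with $t_0+\lambda^2\le T$, let
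$$\mathcal C_\lambda=[t_0,t_0+\lambda^2]\times[x_0-\lambda\rho_0,\,x_0+\lambda\rho_0].$$
A *jet* is a triple $j=(p,m,K)$ with $K>0$. It is a candidate for $(g_x,\,V_x,\,\gamma g_x^2-V_{xx})$ at $(t_0,x_0)$. Define
$$v_j=\frac mK\theta,\qquad a_j=|v_j|^2+\nu^2x_0^2,\qquad H_j=\frac{|\theta|^2m^2}{2K}-\frac12K\nu^2x_0^2,$$
$$P_j(t,x)=m(x-x_0)+\frac12(\gamma p^2-K)(x-x_0)^2-H_j(t-t_0).$$

Let $j^*=(A,V_x^*,K^*)(t_0,x_0)$, and measure jets in the norm $|p|+|m|/\rho_0+|K|$. Fix $\delta_0>0$ so small that $|j-j^*|\le\delta_0$ implies
$$c\le p,\ K,\ a_j/\rho_0^2\le C,\qquad|v_j-v^*(t_0,x_0)|\le e_0\rho_0 .$$
Call $j$ *flat at scale $\lambda$* if
$$\operatorname*{osc}_{\mathcal C_\lambda}(V-P_j)\le\lambda^{7/3}\rho_0^2,\qquad\operatorname*{osc}_{\mathcal C_\lambda}(g-px)\le\lambda^{5/3}\rho_0 .$$

**Lemma 6.** *There are $\ell\in(0,1)$ and $C_*,\lambda_0>0$, independent of $(t_0,x_0)$, with the following property. If $|j-j^*|\le\delta_0$ and $j$ is flat at a scale $\lambda\le\lambda_0$, then some jet $j'$ is flat at scale $\ell\lambda$ and satisfies*
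$$|p'-p|\le C_*\lambda^{2/3},\qquad|m'-m|\le C_*\lambda^{4/3}\rho_0,\qquad|K'-K|\le C_*\lambda^{1/3}.$$

*Proof.* Use the coordinates $t=t_0+\lambda^2s$ and $x=x_0+\lambda\rho_0z$, and write $\mathcal B_R=[0,R]\times[-R,R]$. On $\mathcal B_1$ put
$$\omega=\frac{V-V(t_0,x_0)-P_j}{\lambda^{7/3}\rho_0^2},\qquad\chi=\frac{g-g(t_0,x_0)-p(x-x_0)}{\lambda^{5/3}\rho_0}.$$
Both functions vanish at the origin and are bounded by $1$ in absolute value. The rescaled wealth $Z$ has drift $\lambda\theta\cdot v/\rho_0$ and volatility vector $v/\rho_0+(x_0/\rho_0+\lambda Z)\sigma_0$. The squared length of this vector is $\tilde a=a/\rho_0^2$.

*Step 1: equilibrium wealth is nearly Brownian.* Start $Z$ at any $(s,z)\in\mathcal B_1$. Stop it at a time $\eta$ no later than its exit from $\mathcal B_1$, and write $\Delta$ for increments from $s$ to $\eta$.

Under any admissible law, Itô's formula for $Z^2$ gives $\mathrm E\int_s^\eta\tilde a\le C$. Itô's formula for $P_j$ then gives
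$$\frac{\mathrm E\Delta P_j}{\lambda^2\rho_0^2}=\frac\gamma2p^2\,\mathrm E\int_s^\eta\tilde a-\frac K2\tilde D+O(\lambda),\qquad\tilde D=\mathrm E\int_s^\eta\frac{|v-v_j|^2}{\rho_0^2}.\tag{C.7}$$

Under the equilibrium, $\Delta g/(\lambda\rho_0)=p\Delta Z+\lambda^{2/3}\Delta\chi$ has mean zero. The drift part of $\Delta Z$ is $O(\lambda)$ in $L^2$. Hence $\Delta g/(\lambda\rho_0)$ has variance $p^2\mathrm E\int_s^\eta\tilde a+O(\lambda^{2/3})$. Substituting into (2.2), and using the zero mean for the second estimate, we get
$$\lambda^{1/3}\,\mathrm E\Delta\omega=\frac K2\tilde D+O(\lambda^{2/3}),\qquad\mathrm E\Delta\chi=O(\lambda^{1/3}).\tag{C.8}$$
In particular, $\mathrm E\Delta\omega\ge-C\lambda^{1/3}$ and $\tilde D\le C\lambda^{1/3}$. By Doob's inequality, the uniform distance up to exit between $Z$ and a Brownian motion with variance rate $a_j/\rho_0^2$ is $O(\lambda^{1/6})$ in $L^2$. This holds uniformly in the starting point.

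*Step 2: a gradient bound.* We show that, for small $\lambda$,
$$\int_{-1/2}^{1/2}(g_x-p)^2dz\le C\lambda^{4/3}\qquad(0\le s\le\tfrac12).\tag{C.9}$$
Let $Y=z+\lambda^{2/3}\chi/p$, which is an increasing affine function of $g$. Let $\eta$ be the first time that $|Z|=1$ or that time reaches $1$. The martingale property gives
$$Y(s,z)=z+h(s,z)+\lambda^{2/3}F(s,z)/p,$$
where
$$h=\mathrm E^{\mathbb Q}[(L-1)Z_\eta],\qquad F=\mathrm E\chi(\eta,Z_\eta),\qquad L=L_{t_0+\lambda^2s,\,t_0+\lambda^2}.$$
By Lemma 1(i), $Z_\eta\in[-1,1]$ is nondecreasing in $z$, and its $\mathbb Q$-mean is $z$. Lemma 2 gives $\int_{-1}^1h_z^2\,dz\le C\lambda^2$.

Now stop when $|Y|=3/4$ or time reaches $1$. This happens no later than $\eta$. By the strong Markov property, $F(s,z)$ is the mean of $F$ at this earlier stopping point. For starting points in $\mathcal B_{1/2}$ we have $|Y|\le5/8$, and Step 1 shows that $|Y|$ reaches $3/4$ with probability at least $c$. Lemma 3 therefore gives
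$$|F(s,z')-F(s,z)|\le C\,|Y(s,z')-Y(s,z)| .$$
Thus $|Y_z-1-h_z|\le C\lambda^{2/3}Y_z$ for almost every $z$. For small $\lambda$ this implies $|Y_z-1|\le C\lambda^{2/3}+2|h_z|$. Since $Y_z=g_x/p$, we obtain (C.9).

*Step 3: the opposite inequality for $\omega$.* Choose the test law with $v^e(t_0,x_0)=v_j$. It differs from $v_j$ by $O(\lambda\rho_0)$ on $\mathcal C_\lambda$. Its rescaled wealth $Z^e$ therefore has the same Brownian approximation as $Z$.

Start $Z^e$ in $\mathcal B_{1/2}$ and stop it no later than its exit from that box. Lemma 4 and (C.7) give
$$\lambda^{1/3}\,\mathrm E\Delta\omega\le C\,\mathrm E\int_s^\eta|g_x^2-p^2|+C\lambda .$$
By (C.1), the density of $Z^e_{s'}$ on $[-1/2,1/2]$ is at most $C(s'-s)^{-1/2}$. Hence (C.9) yields
$$\mathrm E\Delta\omega\le C\lambda^{1/3}\quad\text{along }Z^e.\tag{C.10}$$

*Step 4: compactness.* Consider any sequence of points and flat jets with $|j-j^*|\le\delta_0$ and $\lambda\to0$. We may assume $a_j/\rho_0^2\to\bar a\in[c,C]$.

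Start $Z$ and $Z^e$ independently at two points $(s,z)$ and $(s',z')$ of $\mathcal B_{1/4}$. Stop each when they meet or when it exits $\mathcal B_{1/2}$. Conditionally on the other path, this is a stopping time. Thus (C.8) and (C.10) imply
$$\omega(s,z)-\omega(s',z')\le2\,\mathbb P(\text{no meeting before an exit})+C\lambda^{1/3}.$$
Two independent Brownian motions started at nearby points strictly reverse their order inside $\mathcal B_{1/3}$ with probability close to one. A strict reversal persists under small uniform perturbations of the paths. The upper limit of the right side therefore tends to zero uniformly with the distance between the starting points.

The same argument applies to $\chi$, using two independent copies of $Z$. By the Arzelà–Ascoli argument, a subsequence of $(\omega,\chi)$ converges uniformly on $\mathcal B_{1/4}$ to continuous functions $(\bar\omega,\bar\chi)$.

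Pass to the limit in (C.8) and (C.10), stopping at the exit from $\mathcal B_{1/4}$. Each limit equals the expectation of its boundary values under Brownian motion with variance rate $\bar a$. Both therefore solve $(\partial_s+\frac12\bar a\,\partial_z^2)F=0$. Since they are bounded by $1$, their derivatives on $\mathcal B_{1/8}$ have bounds independent of the sequence. For $\ell\le1/8$, Taylor's formula on $[0,\ell^2]\times[-\ell,\ell]$ gives
$$\big|\bar\omega-\omega_1z-\tfrac12\omega_2(z^2-\bar as)\big|\le C_0\ell^3,\qquad|\bar\chi-\chi_1z|\le C_0\ell^2,$$
with $|\omega_1|,|\omega_2|,|\chi_1|\le C_0$.

Fix $\ell$ so that $4C_0\ell^3\le\ell^{7/3}$ and $4C_0\ell^2\le\ell^{5/3}$. Define $j'$ by
$$p'=p+\lambda^{2/3}\chi_1,\qquad m'=m+\lambda^{4/3}\rho_0\omega_1,\qquad\gamma p'^2-K'=\gamma p^2-K+\lambda^{1/3}\omega_2 .$$
The increments satisfy the stated bounds with a constant $C_*$ independent of the sequence. Since $\partial H_j/\partial K=-a_j/2$,
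$$\frac{P_{j'}-P_j}{\lambda^{7/3}\rho_0^2}=\omega_1z+\frac12\omega_2(z^2-\bar as)+o(1).$$
So $j'$ is flat at scale $\ell\lambda$ far enough along the subsequence. There can thus be no sequence of counterexamples with $\lambda\to0$, which proves the lemma. ∎

### C.5 Completion of the proof

*Regularity.* Let $0<\tau=T_1-t_0\le\tau_1$, with $\tau_1$ small, and put $\lambda=\sqrt\tau$. On $\mathcal C_\lambda$, the function $V^*-P_{j^*}$ has oscillation $O(\lambda^3\rho_0^2)$, and $g^*-A(t_0)x$ has oscillation $O(\lambda^2\rho_0)$. By Lemma 5, $j^*$ is flat at scale $\sqrt\tau$.

Iterate Lemma 6. The jets stay within $C\tau^{1/6}\le\delta_0$ of $j^*$ and converge to a jet $j(t_0,x_0)$. By summing the increments, this limit satisfies both flatness inequalities, up to a constant factor, at every scale $\lambda\le\sqrt\tau$.

Take two points at small parabolic distance $\lambda$. Their cylinders of size $C\lambda$ contain a common cylinder of size $c\lambda$. On it, the two expansions of $V$ differ by $O(\lambda^{7/3})$ and those of $g$ by $O(\lambda^{5/3})$. Comparing coefficients shows that $j$ is locally Hölder continuous, that $V\in C^{1,2}$, and that
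$$g_x=p,\qquad V_x=m,\qquad\gamma g_x^2-V_{xx}=K,\qquad V_t=-H_j .\tag{C.11}$$
Put $\bar v=\theta V_x/K$ and $f=\bar v-v^*$. The bound on $j-j^*$ gives
$$|q_x|+|w_x|/\rho+|w_{xx}|+|f|/\rho\le C\tau_1^{1/6}.\tag{C.12}$$

*Identification of the control.* Fix a compact subset of $(T_1-\tau_1,T_1)\times\mathcal O$ and a small $\lambda$. Within this paragraph, constants may depend on that set. Follow equilibrium wealth through successive cylinders until a step ends outside the set. Each cylinder is based at the current point and has an iteration scale in $(\ell\lambda,\lambda]$.

By Step 1 of Lemma 6, each step has conditional expected duration at least $c\lambda^2$. It contributes at most $C\lambda^{7/3}$ to $\mathrm E\int|v-\bar v|^2(s,X_s)\,ds$. The expected number of steps is $O(\lambda^{-2})$, so the total is $O(\lambda^{1/3})$. Letting $\lambda\to0$ shows that $v=\bar v$ along the paths until they leave the set.

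The operator $\mathcal A^{\bar v}$ is locally uniformly parabolic with Hölder coefficients. Solve its Dirichlet problem on a rectangle with boundary data $g$ (Friedman, 1964, Chapter 3). By Itô's formula the solution is $g$. Hence $g\in C^{1,2}$ and $\mathcal A^{\bar v}g=0$.

*Uniqueness.* Subtracting (A.1) from this equation and from (C.11) gives
$$w_t+\theta\cdot v^*w_x-\tfrac12(K-K^*)a^*=-\tfrac12K|f|^2,\qquad\mathcal A^{\bar v}q=-A\,\theta\cdot f,$$
where
$$K-K^*=\gamma(2A+q_x)q_x-w_{xx},\qquad Kf=w_x\theta-(K-K^*)v^* .$$
Write $B=|w_x|/\rho+|q_x|$, and let $\hat a=|\bar v|^2+\nu^2x^2$, which is comparable to $\rho^2$. Then $|f|\le C\rho(B+|w_{xx}|)$. With (C.12), this yields
$$|w_t+\tfrac12a^*w_{xx}|\le C\rho^2(B+\tau_1^{1/6}|w_{xx}|),\qquad|q_t+\tfrac12\hat a\,q_{xx}|\le C\rho(B+|w_{xx}|).\tag{C.13}$$

Let $\psi=(e^{-|\xi|}-e^{-R})^+$, so that $\rho|\psi_x|\le\psi+e^{-R}$. Define
$$\mathcal E_1=\int\psi^2\rho^{-2}w_x^2\,d\xi,\qquad\mathcal E_2=\int\psi^2q_x^2\,d\xi,\qquad\mathcal D=\int\psi^2w_{xx}^2\,d\xi .$$
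Integration by parts in the time difference quotients gives
$$-\mathcal E_1'=2\int(\psi^2\rho^{-3}w_x)_x\,w_t\,dx,\qquad-\mathcal E_2'=2\int(\psi^2\rho^{-1}q_x)_x\,q_t\,dx .$$
Insert (C.13) and use Young's inequality and the boundedness of $B$. For small $\tau_1$,
$$-\mathcal E_1'\le-c\mathcal D+C(\mathcal E_1+\mathcal E_2+Re^{-2R}),\qquad-\mathcal E_2'\le C(\mathcal D+\mathcal E_1+\mathcal E_2+Re^{-2R}).$$

For a large constant $N$, the function $\mathcal E=N\mathcal E_1+\mathcal E_2$ therefore satisfies $-\mathcal E'\le C(\mathcal E+Re^{-2R})$. It tends to zero as $t\uparrow T_1$, because $|j-j^*|\le C\tau^{1/6}$. Gronwall's inequality gives $\mathcal E\le CRe^{-2R}$.

Letting $R\to\infty$, we find $w_x=q_x=0$. Then (C.13) gives $w_t=q_t=0$. Hence $w=q=0$ on $[T_1-\tau_1,T_1]\times\mathcal O$, as required. ∎

## Appendix D

**Proof of Theorem 2.** We first check admissibility. The function $\varphi\circ\Phi^{-1}$ vanishes at $0$ and $1$, and its derivative $-\Phi^{-1}$ lies in $L^2(0,1)$. Thus (3.1) is Hölder continuous of order $1/2$ in $x$, uniformly for $t$ away from $T$.

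Under $\mathbb Q$ the wealth equation has no drift and is driven by the scalar Brownian motion $B=\theta\cdot W^{\mathbb Q}/|\theta|$. Pathwise uniqueness follows from Yamada and Watanabe (1971). From a lattice point the solution is constant. From $x\in(x_k,x_{k+1})$ it is
$$X_s=x_k+\frac2\gamma\,\Phi\Big(\frac{z(x)\sqrt{T-t}+B_s-B_t}{\sqrt{T-s}}\Big).$$
This process is bounded, so Itô's formula for $X^2$ gives $\mathrm E\int|v|^2ds<\infty$. Final wealth is $x_{k+1}$ with probability
$$F(t,x)=\Phi\big(z(x)+|\theta|\sqrt{T-t}\big),$$
and $x_k$ otherwise.

Now fix $t<T$ and $x\in[x_k,x_{k+1})$. After any deviation that ends before $T$, final wealth has the form $x_k+2N/\gamma$, with $N$ a square-integrable integer-valued random variable. The reward is
$$x_k+\frac2\gamma\{(\mathrm EN)^2-\delta\},\qquad\delta=\mathrm E[N(N-1)]\ge0.\tag{D.1}$$
Without a deviation $N\in\{0,1\}$, which gives the stated value.

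Suppose first that $x>x_k$. Differentiation inside the cell gives
$$F_{xx}<0,\qquad F_t=\frac{|\theta|^2F_x^2}{2F_{xx}} .$$
Hence $\mathcal A^{v'}F\le0$ there for every $v'$. The deviation is bounded near $(t,x)$, so wealth leaves a small neighbourhood of $x$ before $t+\varepsilon$ with probability $O(e^{-c/\varepsilon})$. Also $|g(s,x')-x'|\le2/\gamma$ everywhere.

Itô's formula up to that exit, and the Cauchy–Schwarz inequality on the exit event, give $\mathrm EN\le F(t,x)+o(\varepsilon)$ and $\mathrm EN\to F(t,x)>0$. By (D.1), the gain from deviating is at most $o(\varepsilon)$.

Suppose next that $x=x_k$. Then $\mathrm E^{\mathbb Q}N=0$. The conditional mean of $N(N-1)$ is a continuous function of time and wealth before $T$. It has quadratic growth and vanishes at $x_k$. Hence $\delta\to0$ as $\varepsilon\to0$.

Since $(N^-)^{5/4}\le N(N-1)$, two applications of Hölder's inequality give
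$$\mathbb Q(N=1)\le\mathrm E^{\mathbb Q}N^+=\mathrm E^{\mathbb Q}N^-\le C\delta^{4/5},\qquad\mathbb P(N=1)\le C\,\mathbb Q(N=1)^{4/5}\le C\delta^{16/25}.$$
Moreover $|N|\le N(N-1)$ unless $N=1$. For small $\varepsilon$ it follows that
$$(\mathrm EN)^2\le\{\mathbb P(N=1)+\delta\}^2\le C\delta^{32/25}\le\delta .$$
By (D.1) the deviation gains nothing. Thus (3.1) is an equilibrium.

These laws satisfy the growth bound in the theorem for every $\beta\ge1/2$. For $\beta<1/2$ that bound implies (L), and Theorem 1 gives uniqueness. ∎
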